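\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ann}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\D}{\mathcal D_N}
\newcommand{\Q}{\mathcal Q_N}
\newcommand{\B}{\mathcal B}
\newcommand{\Law}{\mathcal L}
\newcommand{\fh}{\widehat f}
\newcommand{\sh}{\widehat\sigma}
\newcommand{\const}{\mathrm{const.}}

\begin{document}
\title[Validity and pertinence of the Mack bootstrap]{Exact Conditions for Validity and Pertinence of the Mack Bootstrap under Long-Tailed Development}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steinmetz and Jentsch showed that the Mack bootstrap, with a correctly specified parametric family, is asymptotically valid for the chain ladder reserve but does not capture the conditional distribution of the estimation error. Their theory requires the variance parameters to satisfy $\sum_j(j+1)^2\sigma_j^2<\infty$. We determine how far both findings extend. We allow any positive summable sequence $(\sigma_j^2)$ and impose moment and smoothness conditions on the claims.

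First, for a suitable bootstrap family, the Mack bootstrap is valid if and only if the last development year contributes a vanishing share of the prediction variance. This holds for every non-increasing sequence. Second, for non-increasing sequences, it captures the estimation error if and only if $\sum_j(j+1)^2\sigma_j^2=\infty$. The negative finding is thus reversed exactly where its hypothesis ends.

Finally, we prove a lower bound for arbitrary procedures in explicit models where only the $\sigma_j$ are unknown, each up to a factor of two. If the share of the last year does not vanish, no procedure is valid for all these models. If $\sigma_j^2\asymp j^{-\alpha}$ with $1<\alpha\le2$, no procedure has error $o(1/\log N)$ for all of them, where $N$ is the size of the triangle.
\end{abstract}

\maketitle

\section{Introduction}

A non-life insurer pays for the claims of one accident year over many later years and has to hold a reserve for what is still unpaid. The reserve is commonly predicted by the chain ladder method. The model of \citet{mack93} adds a standard error, which is governed by one variance parameter $\sigma_j^2$ for each development year $j$. Quantiles are usually obtained from the Mack bootstrap of \citet{ev06}.

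The asymptotic theory of this bootstrap is due to \citet{sj24}, who build on \citet{sj22}. They let the size $N$ of the loss triangle grow, condition on its latest diagonal, and split the prediction error into a process part and an estimation part. The process part dominates and is in general non-Gaussian. The bootstrap reproduces it if the correct parametric family is used, and is then \emph{asymptotically valid}. The estimation part has order $N^{-1/2}$, and the bootstrap misses its conditional distribution. In the terminology of \citet{pp16}, the bootstrap is not \emph{asymptotically pertinent}. These results assume, among other conditions, that
\begin{equation}\label{short}
\sum_{j=0}^\infty (j+1)^2\sigma_j^2<\infty .
\end{equation}

Long-tailed lines of business are often described by inverse power curves \citep{sherman84}, and polynomially decaying variance parameters need not satisfy \eqref{short}. We are not aware of a limit theory for the reserve or its bootstrap in this case. \citet{ph12} characterize consistency of the estimated development factors. \citet{hn18} and \citet{el23} keep the size of the triangle fixed and let the volume of business grow. \citet{vo26} studies what a triangle identifies about reserve uncertainty in a compound Poisson hierarchy.

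When \eqref{short} is dropped, the corner of the triangle becomes important. The development factor of year $j$ is estimated from $N-j$ accident years and applied to $j+1$ others. As in Mack's formula, the variances of the process part and the estimation part have the nominal orders
\begin{equation}\label{v}
v_1=\sum_{j=0}^{N-1}(j+1)\sigma_j^2,\qquad v_2=\sum_{j=0}^{N-1}\frac{(j+1)^2\sigma_j^2}{N-j},
\end{equation}
and we put $v=v_1+v_2$. The last term of $v_2$ is $N^2\sigma_{N-1}^2$. It belongs to a factor estimated from a single observation.

We replace \eqref{short} by $\sum_j\sigma_j^2<\infty$. Under moment and smoothness conditions on the claims (Assumptions \ref{A1} and \ref{A2}), we obtain three results.

First, the Mack bootstrap captures the conditional distribution of the estimation part if and only if \eqref{short} \emph{fails} and $N^2\sigma_{N-1}^2=o(v_2)$. The second condition holds for every non-increasing sequence. For such sequences, \eqref{short} is therefore the exact boundary of the negative result of \citet{sj24}. The main step is to show that the diagonal carries asymptotically no information about the mean of any weighted sum of late innovations. Our proof uses a result of \citet{davydov95} on image measures.

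Second, for a suitable bootstrap family (Assumption \ref{A3}), the Mack bootstrap is valid if and only if $N^2\sigma_{N-1}^2=o(v)$. This includes cases in which the estimation part dominates. If $\sum_j(j+1)\sigma_j^2=\infty$, the gamma and log-normal families are suitable whether or not they are correct.

Third, no other method can do without this condition. We construct models in which everything is known except that each $\sigma_j$ takes one of two values. Up to a vanishing remainder, every estimator of the conditional distribution then has worst-case error at least of order $N^2\sigma_{N-1}^2/v$. It follows that the exponent $2$ in \eqref{short} cannot be lowered for general sequences, and that convergence is at best logarithmic for slowly decaying ones. The proof is a two-point argument in the style of Le Cam. \citet{lp06} give lower bounds of this kind for distributions after model selection.

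Section \ref{sec:model} describes the model and Section \ref{sec:boot} the bootstrap. Section \ref{sec:theory} contains the two characterizations and Section \ref{sec:lower} the lower bound. Section \ref{sec:concl} concludes. The proofs are in the appendix.

\section{The Chain Ladder Model}\label{sec:model}

\subsection{Asymptotic framework for reserve prediction}

We number the accident years by their age. The cumulative claim amount of row $i$ after development year $j$ is $C_{i,j}$, and row $i$ has been observed up to $j=i$. The loss triangle and its diagonal are
\[
\D=\{C_{i,j}:0\le j\le i\le N\},\qquad \Q=\{C_{i,i}:0\le i\le N\}.
\]
Letting $N\to\infty$ adds older rows. This is the framework of \citet{sj24}, whose $C_{I-i,j}$ and $I+n$ are our $C_{i,j}$ and $N$. We cite their statements by the numbers of the arXiv version, and we mostly suppress $N$ in the notation.

With $S_j=\sum_{i=j+1}^NC_{i,j}$, the estimators of the development factors $f_j$ and variance parameters $\sigma_j^2$ are
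\[
\fh_j=\frac1{S_j}\sum_{i=j+1}^NC_{i,j+1},\qquad
\sh_j^2=\frac1{N-j-1}\sum_{i=j+1}^N\frac{(C_{i,j+1}-\fh_jC_{i,j})^2}{C_{i,j}},
\]
where $\sh_{N-1}^2=0$ as in \citet{sj24}. Put $\pi_i=\prod_{j=i}^{N-1}f_j$ and $\widehat\pi_i=\prod_{j=i}^{N-1}\fh_j$. The reserve is $R_N=\sum_{i\le N}(C_{i,N}-C_{i,i})$, and its predictor is $\widehat R_N=\sum_{i\le N}C_{i,i}(\widehat\pi_i-1)$. The \emph{predictive root} $T=R_N-\widehat R_N$ is the sum of the process part and the estimation part,
\[
T_1=\sum_{i=0}^N(C_{i,N}-C_{i,i}\pi_i),\qquad T_2=\sum_{i=0}^NC_{i,i}(\pi_i-\widehat\pi_i).
\]

\subsection{A stochastic framework for long-tailed development}

\begin{ann}[Mack's model with summable variance parameters]\label{A1}\
\begin{itemize}
\item[(i)] The rows are independent copies of a Markov chain $(C_j)_{j\ge0}$ with values in an open interval $J\subset(0,\infty)$, with $EC_0^2<\infty$ and
\[
C_{j+1}=f_jC_j+\sigma_j\xi_j(C_j,U_j).
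\]
The $U_j$ are i.i.d.\ uniform on $(0,1)$ and independent of $C_0$. The functions $\xi_j$ are measurable, with $E\xi_j(x,U_j)=0$ and $E\xi_j(x,U_j)^2=x$ for $x\in J$.
\item[(ii)] We have $f_j\ge1$, $\prod_jf_j<\infty$, $\sigma_j>0$ and $\sum_j\sigma_j^2<\infty$.
\end{itemize}
\end{ann}

The means $\mu_j=EC_j$ increase to a finite limit $\mu_\infty$, and $C_j/\prod_{l<j}f_l$ is an $L_2$-bounded martingale. Hence $C_j\to C_\infty$ almost surely and in $L_2$, and $\overline C=\sup_jC_j$ is square integrable. We write $\underline C=\inf_jC_j$. For row $i$ we put $\xi_{i,j}=\xi_j(C_{i,j},U_{i,j})$ and $r_{i,j}=\xi_{i,j}/\sqrt{C_{i,j}}$.

\begin{ann}[Moments and smoothness]\label{A2}\
\begin{itemize}
\item[(i)] $E(1/\underline C)<\infty$.
\item[(ii)] The squared standardized errors $r_{0,j}^2$, $j\ge0$, are uniformly integrable.
\item[(iii)] Almost surely $C_\infty\in J$. For $x\in J$, the variable $\xi_j(x,U_j)$ has a Lebesgue density. The functions $\xi_j(\cdot,u)$ are continuously differentiable on $J$, and $\sup_j\sup_{x\in K}E(\partial_x\xi_j(x,U_j))^2<\infty$ for every compact $K\subset J$.
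\end{itemize}
\end{ann}

Part (i) controls the variance of the last estimated factors. Part (ii) is weaker than the fourth moment bound in Assumption 4.9 of \citet{sj24}. Part (iii) takes the place of their condition on backward moments and is not implied by their assumptions. It excludes chains whose last value encodes their past, for which $T_2$ would be a function of the diagonal.

A simple example is the time series model $\xi_j(x,u)=\sqrt x\,e(u)$ of \citet{bbmw06}. Let $e(U_j)\ge-1$ have a density, mean zero and variance one. If $C_0\ge1$ is square integrable, Assumption \ref{A1}(ii) holds and $\sigma_j\le f_j-1$, then the claims are non-decreasing and both assumptions hold with $J=(0,\infty)$. Theorem \ref{lower} provides an example for \emph{every} pair of sequences allowed by Assumption \ref{A1}(ii).

\section{Mack's Bootstrap Scheme}\label{sec:boot}

For $x,f>0$ and $s\ge0$, let $H_j(x,f,s)$ be a distribution on $(0,\infty)$ with mean $fx$ and variance $s^2x$, depending measurably on its arguments. This is the parametric family chosen by the user. The algorithm is that of \citet[Section 3.1]{sj24}.

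\begin{itemize}
\item[Step 1.] For $j\le N-2$ and $j<i\le N$, compute $\widehat r_{i,j}=(C_{i,j+1}-\fh_jC_{i,j})/(\sh_j\sqrt{C_{i,j}})$. Pool these residuals and standardize them to empirical mean zero and variance one.
\item[Step 2.] Draw $r_{i,j}^*$ independently from the pool and set $f_j^*=\fh_j+\sh_jS_j^{-1}\sum_{i=j+1}^N\sqrt{C_{i,j}}\,r_{i,j}^*$. Denote the collection of these draws by $\mathcal F^*$.
\item[Step 3.] Independently for each row, start at $C_{i,i}^*=C_{i,i}$ and draw $C_{i,j+1}^*$ from $H_j(C_{i,j}^*,f_j^*,\sh_j)$ for $j=i,\dots,N-1$.
\item[Step 4.] With $\pi_i^*=\prod_{j=i}^{N-1}f_j^*$, return $T^*=T_1^*+T_2^*$, where
\[
T_1^*=\sum_{i=0}^N(C_{i,N}^*-C_{i,i}\pi_i^*),\qquad T_2^*=\sum_{i=0}^NC_{i,i}(\pi_i^*-\widehat\pi_i).
\]
\end{itemize}

Step 1 is almost surely well defined by Assumption \ref{A2}(iii). If some $f_j^*\le0$, we put $T_1^*=0$. The probability of this event tends to zero by Lemma \ref{lin}.

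\begin{ann}[Bootstrap family]\label{A3}\
\begin{itemize}
\item[(i)] If $\sum_j(j+1)\sigma_j^2<\infty$, the family is correctly specified. That is, for every $j$ and $\Law(C_j)$-almost every $x$, we have $H_j(x,f_j,\sigma_j)=\Law(C_{j+1}|C_j=x)$, and $H_j$ is weakly continuous at $(x,f_j,\sigma_j)$.
\item[(ii)] If $\sum_j(j+1)\sigma_j^2=\infty$, then for each $R>1$ the variables $(X-fx)^2/s^2$ with $X\sim H_j(x,f,s)$ are uniformly integrable over $j\ge0$, $x,f\in[1/R,R]$ and $s\in(0,R]$.
\end{itemize}
\end{ann}

Part (i) corresponds to Assumptions 4.6 and 4.7 of \citet{sj24}. Part (ii) does not refer to the true distribution. It holds for the gamma and log-normal families, whose kurtosis is bounded on the stated range.

\section{Asymptotic Theory for the Mack Bootstrap}\label{sec:theory}

Let $d_K$ be the Kolmogorov distance. The bootstrap is \emph{valid} if
\[
d_K\big(\Law(T|\Q),\Law(T^*|\D)\big)\to0\quad\text{in probability}.
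\]
It \emph{captures the estimation uncertainty} if the same holds for $T_2$ and $T_2^*$, and it is \emph{pertinent} if it has both properties. Since $d_K$ is scale invariant, these definitions need no normalization. With $v_2$ and $v$ from \eqref{v}, the relevant conditions are
\begin{align}
N^2\sigma_{N-1}^2/v&\to0,\tag{V}\label{V}\\
N^2\sigma_{N-1}^2/v_2&\to0.\tag{E}\label{E}
\end{align}
Clearly \eqref{E} implies \eqref{V}.

\subsection{Conditional bootstrap asymptotics: process uncertainty}

\begin{thm}[Asymptotics for $T_1$ and $T_1^*$]\label{proc}
Suppose Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold.
\begin{itemize}
\item[(i)] If $\sum_j(j+1)\sigma_j^2<\infty$, then $\Law(T_1|\Q)$ and $\Law(T_1^*|\D,\mathcal F^*)$ converge weakly in probability to the same distribution $\mathcal G_1$. It depends on $\mathcal Q_\infty=(C_{i,i})_{i\ge0}$ and is almost surely continuous.
\item[(ii)] If $\sum_j(j+1)\sigma_j^2=\infty$ and \eqref{V} holds, then the corresponding conditional characteristic functions of $T_1/\sqrt v$ and $T_1^*/\sqrt v$ both equal $\exp(-t^2\mu_\infty v_1/(2v))+o_P(1)$ for each $t$.
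\end{itemize}
\end{thm}

The convergence in (i) is that of Theorems 4.1 and 4.8 of \citet{sj24}, and their truncation argument carries over.

\subsection{Conditional bootstrap asymptotics: estimation uncertainty}

Step 2 of the bootstrap ignores that the upper triangle has to end in the observed diagonal. The next result shows that this does no harm in the late development years.

\begin{prop}[Late innovations given the diagonal]\label{dec}
Suppose Assumptions \ref{A1} and \ref{A2} hold. Then, as $k\to\infty$,
\[
\delta_k:=\sup\bigg\{\Big\|E\Big(\sum_{j=k}^{n-1}a_j\xi_j(C_j,U_j)\,\Big|\,C_n\Big)\Big\|_2:\ n>k,\ a_j\in\mathbb R,\ \sum_ja_j^2\le1\bigg\}\to0 .
\]
\end{prop}

If \eqref{short} fails, then $Nv_2\to\infty$, so any fixed number of early years is negligible in $T_2$. Condition \eqref{E} makes any fixed number of last years negligible as well. The two requirements turn out to be necessary and sufficient.

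\begin{thm}[Exact condition for capturing the estimation uncertainty]\label{est}
Suppose Assumptions \ref{A1} and \ref{A2} hold. The Mack bootstrap captures the estimation uncertainty if and only if
\[
\sum_{j=0}^\infty(j+1)^2\sigma_j^2=\infty\quad\text{and \eqref{E} holds}.
\]
In this case $\Law(T_2/\sqrt{v_2}\,|\Q)$ and $\Law(T_2^*/\sqrt{v_2}\,|\D)$ converge weakly in probability to $\mathcal N(0,\mu_\infty)$.
\end{thm}

\subsection{Conditional bootstrap asymptotics for the whole predictive root}

\begin{thm}[Exact condition for validity]\label{val}
Suppose Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. The Mack bootstrap is valid if and only if \eqref{V} holds. If \eqref{V} holds and $v\to\infty$, then $\Law(T/\sqrt v\,|\Q)$ converges weakly in probability to $\mathcal N(0,\mu_\infty)$.
\end{thm}

If $(\sigma_j)$ is non-increasing, the terms with $j\ge N/2$ give $v_2\ge\frac14N^2\sigma_{N-1}^2\log(N/2)$. Thus \eqref{E} and \eqref{V} hold, and we obtain the following.

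\begin{cor}[Monotone variance parameters]\label{mono}
Suppose Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, and $(\sigma_j)$ lies between two positive multiples of a non-increasing sequence. Then the Mack bootstrap is valid. It is pertinent if and only if $\sum_j(j+1)^2\sigma_j^2=\infty$.
\end{cor}

Table \ref{tab} lists the regimes for power laws. Only its first line satisfies \eqref{short}.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
exponent & order of $v_1$ & order of $v_2$ & dominant part & limit of the root & pertinent\\
\hline
$\alpha>3$ & $1$ & $N^{-1}$ & process & $\mathcal G_1$ & no\\
$2<\alpha\le3$ & $1$ & $N^{2-\alpha}\log N$ & process & $\mathcal G_1$ & yes\\
$\alpha=2$ & $\log N$ & $\log N$ & neither & Gaussian & yes\\
$1<\alpha<2$ & $N^{2-\alpha}$ & $N^{2-\alpha}\log N$ & estimation & Gaussian & yes\\
\hline
\end{tabular}
\medskip
\caption{The Mack bootstrap for $\sigma_j^2\asymp j^{-\alpha}$ under Assumptions \ref{A1}, \ref{A2} and \ref{A3}. It is valid in all four cases.}\label{tab}
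\end{table}

\begin{rem}[On the exponent in \eqref{short}]\label{spike}
Condition \eqref{short} implies \eqref{V}, because $v\ge\sigma_0^2$. No smaller exponent does. Let $\sigma_j^2=j^{-2}$ if $j$ is a power of two and $\sigma_j^2=2^{-j}$ otherwise. Then $\sum_j(j+1)^\gamma\sigma_j^2<\infty$ for every $\gamma<2$. Along $N=2^l+1$, however, $v$ is bounded and $N^2\sigma_{N-1}^2\ge1$.
\end{rem}

\section{A Lower Bound for Arbitrary Procedures}\label{sec:lower}

One might hope to avoid \eqref{V} by extrapolating $\sh_{N-1}^2$ or by resampling differently. We show that this is impossible even if the development factors, the law of the initial claims and the functions $\xi_j$ are known.

Fix sequences $(f_j)$ and $(s_j)$ that satisfy Assumption \ref{A1}(ii) with $s_j$ in place of $\sigma_j$, and let
\[
\Theta=\big\{\sigma=(\sigma_j)_{j\ge0}:\ \sigma_j\in\{s_j/2,s_j\}\text{ for all }j\big\}.
\]
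We treat two targets at once. Let $(\widetilde T,d_N)$ be either $(T,v)$ or $(T_2,v_2)$, with $v$ and $v_2$ computed from $(s_j)$, and put
\[
\rho_N=N^2s_{N-1}^2/d_N\in(0,1].
\]
For each $\sigma\in\Theta$, the condition $\rho_N\to0$ is equivalent to \eqref{V} for the first target and to \eqref{E} for the second. A \emph{procedure} is a sequence of distributions $\widehat G_N$ depending measurably on $\D$. Its risk is
\[
\mathcal R_N(\sigma)=E_\sigma\,d_K\big(\widehat G_N,\Law_\sigma(\widetilde T|\Q)\big).
\]

\begin{thm}[Lower bound by the share of the last development year]\label{lower}
There are a law of $C_0$ and functions $\xi_j$, not depending on $\sigma$, such that Assumptions \ref{A1} and \ref{A2} hold for every $\sigma\in\Theta$. For these models there are $c>0$ and $\eta_N\to0$ with the following property. For every procedure and every infinite set $\mathcal I\subset\mathbb N$, some fixed $\sigma\in\Theta$ satisfies
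\[
\mathcal R_N(\sigma)\ge c\rho_N-\eta_N\quad\text{for infinitely many }N\in\mathcal I .
\]
If $s_j^2\asymp j^{-\alpha}$ with $\alpha>1$, then $\eta_N=O(N^{-(\alpha-1)/4})$.
\end{thm}

Together with the orders in Table \ref{tab}, this gives the following.

\begin{cor}[Impossibility and logarithmic rates]\label{imp}
Consider the models of Theorem \ref{lower}.
\begin{itemize}
\item[(i)] If $\rho_N\not\to0$, every procedure is inconsistent at some $\sigma\in\Theta$.
\item[(ii)] Let $s_j^2\asymp j^{-\alpha}$, with $1<\alpha\le2$ for the target $T$ or $1<\alpha\le3$ for the target $T_2$. Then every procedure has $\limsup_N\mathcal R_N(\sigma)\log N>0$ at some $\sigma\in\Theta$.
\end{itemize}
\end{cor}

Applied to the sequence in Remark \ref{spike}, part (i) shows that no procedure is valid throughout our framework under $\sum_j(j+1)^\gamma\sigma_j^2<\infty$, for any $\gamma<2$. This includes the backward bootstrap of \citet[Section 5]{sj24}.

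\section{Conclusion}\label{sec:concl}

Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, validity and pertinence of the Mack bootstrap can be read off from the variance parameters. For monotone summable sequences the bootstrap is always valid, and it is pertinent exactly when \eqref{short} fails. For general sequences, the only obstacle to validity is a last development year that carries a non-vanishing share of the variance. In the models of Section \ref{sec:lower}, this obstacle defeats every procedure. We have not shown that the Mack bootstrap attains the rate $1/\log N$ of Corollary \ref{imp}(ii), and non-summable variance parameters are not covered.

\appendix

\section{Auxiliary results for Section \ref{sec:theory}}

Assumptions \ref{A1} and \ref{A2} are in force. Unless stated otherwise, $j$ runs over $0,\dots,N-1$ and $m=N-j$. We put $w_j=(j+1)^2\sigma_j^2/m$, so that $v_2=\sum_jw_j$. The symbols $o_P$ and $O_P$ refer to the joint law of the data and the bootstrap draws. We abbreviate ``uniformly integrable'' by u.i.

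We use two standard facts. The first is a consequence of Lenglart's inequality: if the conditional variances of a martingale difference array sum to $o_P(d_N)$, then its partial sums are uniformly $o_P(\sqrt{d_N})$ and its squares sum to $o_P(d_N)$. The second is that conditional characteristic functions which converge pointwise in probability to that of a continuous, possibly random, distribution yield convergence in $d_K$ in probability. This follows from the theorems of L\'evy and P\'olya by passing to subsequences.

Let $\B_j$ be generated by all $C_{i,0}$ and all $U_{i,l}$ with $l<j$. Then
\[
\fh_j-f_j=\frac{\sigma_j}{S_j}\sum_{i=j+1}^N\xi_{i,j}
\]
has mean zero and variance $\sigma_j^2/S_j$ given $\B_j$. For $j\le N-2$ we have $E(\sh_j^2|\B_j)=\sigma_j^2$ \citep{mack93}. Given $\D$, the $f_j^*$ are independent with means $\fh_j$ and variances $\sh_j^2/S_j$.

Define the $\B_j$-measurable variable $A_j=\sum_{i\le j}C_{i,i}\prod_{l=i}^{j-1}f_l$. Define $\widehat A_j$ and $A_j^*$ in the same way from $\fh_l$ and $f_l^*$. Telescoping gives the usual decompositions by development year,
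\begin{equation}\label{tele}
\begin{aligned}
T_1&=\sum_j\pi_{j+1}\sigma_j\sum_{i\le j}\xi_{i,j},&
T_2&=-\sum_j\pi_{j+1}\widehat A_j(\fh_j-f_j),\\
T_1^*&=\sum_j\pi_{j+1}^*\sum_{i\le j}(C_{i,j+1}^*-f_j^*C_{i,j}^*),\qquad&
T_2^*&=\sum_j\widehat\pi_{j+1}A_j^*(f_j^*-\fh_j).
\end{aligned}
\end{equation}
Apply the strong law to $\overline C_i$, $\overline C_i^2$ and $1/\underline C_i$, reading the rows in reverse order for $S_j$. This gives
\begin{equation}\label{unif}
\max_j\Big\{\frac{S_j}m+\frac m{S_j}+\frac{A_j}{j+1}+\frac1{j+1}\sum_{i\le j}C_{i,i}^2\Big\}=O_P(1).
\end{equation}
Independence of the rows also gives
\begin{equation}\label{lln}
E\Big(\frac{S_j}m-\mu_j\Big)^2\le\frac{\const}m,\qquad E\Big(\frac{A_j}{j+1}-\mu_j\Big)^2\le\frac{\const}{j+1}.
\end{equation}
The $\pi_j$ are bounded, and $\pi_j\to1$ as $j\to\infty$, uniformly in $N\ge j$.

\begin{lem}[Linearization]\label{lin}
The products $\prod_{l=i}^{j-1}(\fh_l/f_l)$ and $\prod_{l=i}^{j-1}(f_l^*/f_l)$ are $1+o_P(1)$, uniformly in $0\le i\le j\le N$. Moreover, $T_2=M+o_P(\sqrt{v_2})$ and $T_2^*=M^*+o_P(\sqrt{v_2})$, where
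\[
M=-\sum_j\pi_{j+1}A_j(\fh_j-f_j),\qquad M^*=\sum_j\pi_{j+1}A_j(f_j^*-\fh_j).
\]
\end{lem}

\begin{proof}
By \eqref{unif}, the conditional variances of the martingale differences $\fh_j/f_j-1$ sum to $O_P(\sum_j\sigma_j^2/m)$. This is $o_P(1)$ by dominated convergence. So their partial sums and their sum of squares vanish, and taking logarithms proves the first claim. The same argument applies to $f_j^*/\fh_j-1$, with $\D$ included in the filtration, because $E\sh_j^2\le\sigma_j^2$.

By \eqref{tele}, $T_2-M$ and $T_2^*-M^*$ are sums of martingale differences in these two filtrations. Their conditional variances sum to $o_P(1)\sum_jA_j^2\sigma_j^2/S_j$ and $o_P(1)\sum_jA_j^2\sh_j^2/S_j$, respectively. Both are $o_P(v_2)$ by \eqref{unif}.
\end{proof}

\begin{lem}[Uniform integrability]\label{ui}\
\begin{itemize}
\item[(i)] Consider sums $\sum_la_l\zeta_l$ with deterministic weights, $\sum_la_l^2\le1$, and martingale differences $\zeta_l$ whose squares belong to a fixed u.i.\ family. The squares of all such sums are u.i.
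\item[(ii)] The families $\{\xi_{i,j}^2\}$, $\{T_1^2/v_1\}$ and $\{M^2/v_2\}$ are u.i., and $E(A_j^2\sigma_j^2/S_j)\le\const\,w_j$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Given $\varepsilon>0$, truncate and recenter to write $\zeta_l$ as a sum of two martingale differences, one uniformly bounded and one of $L_2$-norm at most $\varepsilon$. The weighted sum of the first parts is bounded in $L_4$ by Azuma's inequality. That of the second parts has $L_2$-norm at most $\varepsilon$.

(ii) For any event $B$ and any $R>0$,
\[
E(\xi_{i,j}^2;B)\le E(\overline C;\overline C>R)+R\,E(r_{i,j}^2;B).
\]
So the $\xi_{i,j}^2$ are u.i., and (i) applies to $T_1$. Next write $M=-\sum_j\pi_{j+1}\sqrt{w_j}\,\zeta_j$ with
\[
\zeta_j=\frac{A_j}{j+1}\frac m{S_j}X_j,\qquad X_j=\frac1{\sqrt m}\sum_{i=j+1}^N\xi_{i,j},\qquad W_j:=E(\zeta_j^2|\B_j)=\Big(\frac{A_j}{j+1}\Big)^2\frac m{S_j}.
\]
The $X_j^2$ are u.i.\ by (i). By Jensen's inequality, $W_j$ is at most a constant times the average of $\overline C_i^2$ over $i\le j$ times the average of $1/\underline C_i$ over $j<i\le N$. These averages are independent and u.i., so the $W_j$ are u.i. This gives the moment bound. Finally,
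\[
E(\zeta_j^2;B)\le E(W_j;\,W_j>R\text{ or }m/S_j>R)+R^2E(X_j^2;B).
\]
Hence the $\zeta_j^2$ are u.i., and (i) applies to $M$.
\end{proof}

\begin{lem}[Variance estimators and pooled residuals]\label{res}
There is a bounded sequence $\epsilon(m)\to0$ such that $E|\sh_j^2/\sigma_j^2-1|\le\epsilon(m)$ for all $N$ and $j$. Moreover, a draw $r^*$ from the pool satisfies, for every $\varepsilon>0$,
\[
\lim_{R\to\infty}\limsup_{N\to\infty}P\big(E(r^{*2}1\{|r^*|>R\}|\D)>\varepsilon\big)=0 .
\]
\end{lem}

\begin{proof}
Fix a column with $m\ge2$. Consider the vector $r=(r_{i,j})_{i>j}\in\mathbb R^m$, the unit vector $u=(\sqrt{C_{i,j}/S_j})_{i>j}$, and $r^\perp=r-\langle r,u\rangle u$. Then
\[
\sh_j^2/\sigma_j^2=|r^\perp|^2/(m-1),\qquad \widehat r=\sqrt{m-1}\,r^\perp/|r^\perp|,\qquad E\langle r,u\rangle^2=1 .
\]
By Assumption \ref{A2}(ii) and the $L_1$ law of large numbers, $E\big||r|^2-m\big|=o(m)$ uniformly in $j$. This proves the first claim. It also gives
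\[
E|\widehat r-r|^2\le2+2E\big||r^\perp|^2-(m-1)\big|=o(m).
\]
Hence the average of $(\widehat r_{i,j}-r_{i,j})^2$ over the pool tends to zero in $L_1$.

The $r_{i,j}$ are centered and uncorrelated, so the pooled mean of the $\widehat r_{i,j}$ is $o_P(1)$. Their pooled second moment tends to one, since $|\widehat r|^2=m-1$. The standardization in Step 1 is therefore asymptotically trivial. The second claim now follows from Assumption \ref{A2}(ii) and the inequality $x^21\{|x|>2R\}\le4y^21\{|y|>R\}+4(x-y)^2$.
\end{proof}

The next two lemmas use a normalization $d_N$ with
\begin{equation}\label{corner}
d_N\ge v_2,\qquad w_{N-l}/d_N\to0\quad\text{for each fixed }l\ge1 .
\end{equation}
This holds for $d_N=v_2$ under \eqref{E} and for $d_N=v$ under \eqref{V}. Indeed, for $N'=N-l+1$ we have $w_{N-l}\le N'^2\sigma_{N'-1}^2$, and in both cases $d_{N'}\le l\,d_N$.

\begin{lem}[Bootstrap central limit theorem]\label{bclt}
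Assume \eqref{corner} and put $\Xi=\sum_j\pi_{j+1}^2A_j^2\sigma_j^2/(m\mu_j)$. Then, for each $t$,
\[
E\big(e^{\mathrm itT_2^*/\sqrt{d_N}}\big|\D\big)=e^{-t^2\Xi/(2d_N)}+o_P(1).
\]
If also $Nd_N\to\infty$, then $\Xi=\mu_\infty v_2+o_P(d_N)$.
\end{lem}

\begin{proof}
We have $M^*=\sum_j\sum_{i>j}c_{i,j}r_{i,j}^*$ with $c_{i,j}=\pi_{j+1}A_j\sh_j\sqrt{C_{i,j}}/S_j$. By \eqref{unif},
\[
\Big|\sum_{i,j}c_{i,j}^2-\Xi\Big|+\max_{i,j}c_{i,j}^2\le O_P(1)\sum_jw_j\bigg(\Big|\frac{\sh_j^2}{\sigma_j^2}-1\Big|+\Big|\frac{S_j}m-\mu_j\Big|+\max_{j<i\le N}\frac{C_{i,j}}m\bigg).
\]
The bracket has mean at most $\epsilon(m)+\const/\sqrt m$. By \eqref{corner}, the right-hand side is $o_P(d_N)$. Also $\Xi=O_P(d_N)$. Lemma \ref{res} now gives Lindeberg's condition for $M^*/\sqrt{d_N}$ given $\D$, in probability. With Lemma \ref{lin} the first claim follows.

If $Nd_N\to\infty$, then $w_j=o(d_N)$ for each fixed $j$. The second claim then follows from \eqref{lln}, $\pi_j\to1$ and $\mu_j\to\mu_\infty$.
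\end{proof}

The last lemma uses Proposition \ref{dec}. The proof of that proposition, in Appendix \ref{pfdec}, needs only Lemma \ref{ui}.

\begin{lem}[Central limit theorem given the diagonal]\label{cclt}
Assume \eqref{corner} and $Nd_N\to\infty$. Then, for each $t$,
\[
E\big(e^{\mathrm itT_2/\sqrt{d_N}}\big|\Q\big)=e^{-t^2\mu_\infty v_2/(2d_N)}+o_P(1).
\]
\end{lem}

\begin{proof}
Let $k=k_N\to\infty$ so slowly that the $w_j$ with $j\notin\mathcal J=\{k,\dots,N-k\}$ sum to $o(d_N)$. Put
\[
a_j=\frac{(j+1)\sigma_j}m,\qquad Y_i=\sum_{j\in\mathcal J,\,j<i}a_j\xi_{i,j},\qquad y_i=\sum_{j\in\mathcal J,\,j<i}a_j^2,\qquad i\le N.
\]
Grouped by columns, $M+\sum_iY_i$ is a sum of martingale differences. Its conditional variances sum to
\[
O_P(1)\sum_{j\notin\mathcal J}w_j+\sum_{j\in\mathcal J}w_j\frac m{S_j}\Big(\frac{\pi_{j+1}A_j}{j+1}-\frac{S_j}m\Big)^2=o_P(d_N),
\]
by \eqref{unif} and \eqref{lln}. Hence $T_2=-\sum_iY_i+o_P(\sqrt{d_N})$.

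Since $w_j=ma_j^2$, we have
\[
\sum_iy_i\le v_2,\qquad\max_iy_i\le v_2/k,\qquad\sum_iEY_i^2=\sum_{j\in\mathcal J}w_j\mu_j=\mu_\infty v_2+o(d_N).
\]
By Lemma \ref{ui}, the variables $Y_i^2/y_i$ with $y_i>0$ are u.i.

Given $\Q$, the $Y_i$ are independent with means $\nu_i=E(Y_i|C_{i,i})$. The $\nu_i$ are independent and centered, so Proposition \ref{dec} gives
\[
E\Big(\sum_i\nu_i\Big)^2=\sum_iE\nu_i^2\le\delta_k^2v_2=o(d_N).
\]
The variables $E(Y_i^2|C_{i,i})/y_i$ are independent and u.i., and $\max_iy_i=o(d_N)$. By the weak law of large numbers, $\sum_iVar(Y_i|\Q)=\mu_\infty v_2+o_P(d_N)$. Finally, the $(Y_i-\nu_i)^2/y_i$ are u.i., so the conditional Lindeberg sum has vanishing expectation. Lindeberg's theorem, applied given $\Q$, completes the proof.
\end{proof}

\section{Proofs of Section \ref{sec:theory}}

\subsection{Proof of Proposition \ref{dec}}\label{pfdec}

The idea is that, given the innovations from year $k$ on, $C_n$ is the image of $C_k$ under a map close to the identity. Such a map changes a density only slightly in total variation.

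\emph{Step 1: image measures.} Let $K$ be a compact interval and $H^1(K)$ the Sobolev space with norm $\|\phi\|_2+\|\phi'\|_2$. We use the following fact; see \citet{davydov95} and \citet{abp99}.

\begin{itemize}
\item[(D)] Let $\phi_n\to\phi$ in $H^1(K)$, and let $p\in L_1(K)$ vanish a.e.\ on $\{\phi'=0\}$. Then the image of $p\,dx$ under $\phi_n$ converges in total variation to its image under $\phi$.
\end{itemize}

For completeness, take first $p=1_{[a,b]}\phi'$. Uniformly over continuous $g$ with $|g|\le1$,
\[
\int_a^bg(\phi_n)\phi'=\int_{\phi_n(a)}^{\phi_n(b)}g+o(1)=\int_{\phi(a)}^{\phi(b)}g+o(1)=\int_a^bg(\phi)\phi'+o(1).
\]
The set of $p$ for which the conclusion holds is a closed subspace of $L_1(K)$, and step functions are dense in $L_1(|\phi'|dx)$. This proves (D).

\emph{Step 2: localization.} Fix $\varepsilon>0$. The path $(C_j)$ and its limit lie in $J$. So there is a compact interval $K\subset J$ such that $\Omega_K=\{C_j\in K\text{ for all }j\}$ has probability at least $1-\varepsilon$. Let $\chi$ be continuously differentiable with compact support in $J$ and $\chi=1$ on $K$. Put $\widetilde\xi_j(x,u)=\chi(x)\xi_j(x,u)$, extended by zero. For some $L=L(\varepsilon)$,
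\[
E\widetilde\xi_j(x,U_j)^2+E(\partial_x\widetilde\xi_j(x,U_j))^2\le L\qquad\text{for all }j\text{ and }x\in\mathbb R .
\]
Both $\widetilde\xi_j(x,U_j)$ and $\partial_x\widetilde\xi_j(x,U_j)$ are centered. For the derivative, this holds for almost all $x$ by Fubini's theorem, and then for all $x$ by continuity and $L_2$-boundedness.

Let $\Phi_{k,n}$ be the composition of the maps $x\mapsto f_jx+\sigma_j\widetilde\xi_j(x,U_j)$, $j=k,\dots,n-1$. It is a function of $\mathbf U_k=(U_j)_{j\ge k}$, which is independent of $C_k$. By the chain rule, $E\Phi_{k,n}'(x)^2\le\prod_{j\ge0}(f_j^2+L\sigma_j^2)<\infty$. After division by $\prod_{j=k}^{n-1}f_j$, both $\Phi_{k,n}(x)$ and $\Phi_{k,n}'(x)$ are martingales in $n$. Their increments have second moments $O(\sigma_n^2)$, uniformly in $x$ and $k$.

Hence $\Phi_{k,n}$ converges in mean square in $H^1(K)$ to some $\Phi_{k,\infty}$. Moreover, as $k\to\infty$,
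\begin{equation}\label{flow}
\sup_{k\le n\le\infty}E\|\Phi_{k,n}-\mathrm{id}\|_{H^1(K)}^2\to0,\qquad
\operatorname*{ess\,sup}_{x\in K}E(\Phi_{k,\infty}'(x)-1)^2\to0 .
\end{equation}
On $\Omega_K$ we have $C_n=\Phi_{k,n}(C_k)$ almost surely, for $k\le n\le\infty$.

\emph{Step 3: $\Law(C_n)\to\Law(C_\infty)$ in total variation.} For $k\ge1$, the variable $C_k$ has a density $p_k$ by Assumption \ref{A2}(iii). Apply (D) given $\mathbf U_k$, along almost surely convergent subsequences, with $\phi_n=\Phi_{k,n}$ and $p=p_k1_K1\{\Phi_{k,\infty}'\ne0\}$. This gives
\[
\limsup_{n\to\infty}d_{TV}\big(\Law(C_n),\Law(C_\infty)\big)\le3\varepsilon+P\big(C_k\in K,\ \Phi_{k,\infty}'(C_k)=0\big).
\]
By independence and \eqref{flow}, the last term vanishes as $k\to\infty$. Since $\varepsilon$ is arbitrary, $C_\infty$ has a density $p_\infty$, and $p_k\to p_\infty$ in $L_1$.

Steps 2 and 3 also apply to the chain started at $C_0=x$, for $\Law(C_0)$-almost every $x$. Therefore
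\begin{equation}\label{cont}
\Law(C_\infty|C_0)\text{ has a density almost surely.}
\end{equation}

\emph{Step 4: exchanging $C_n$ and $C_k$.} From now on $k\to\infty$, and all limits are uniform in $n>k$ and in the weights. By Step 2, the total variation distance between $\Law(C_n,\mathbf U_k)$ and $\Law(C_k,\mathbf U_k)$ is at most
\[
\varepsilon+2\|p_k-p_\infty1_K\|_1+E\big\|(p_\infty1_K\,dx)\circ\Phi_{k,n}^{-1}-p_\infty1_K\,dx\big\|_{TV}.
\]
The second term is at most $2\varepsilon+o(1)$ by Step 3. The third vanishes by \eqref{flow} and (D) with $\phi=\mathrm{id}$. As $\varepsilon$ is arbitrary,
\begin{equation}\label{swap}
d_{TV}\big(\Law(C_n,\mathbf U_k),\Law(C_k,\mathbf U_k)\big)\to0 .
\end{equation}

\emph{Step 5: conclusion.} Let $Y=\sum_{j=k}^{n-1}a_j\xi_j(C_j,U_j)$ and $Z(x)=\sum_{j=k}^{n-1}a_j\widetilde\xi_j(x,U_j)$, with $\sum_ja_j^2\le1$. On $\Omega_K$, the difference $Y-Z(C_k)$ equals
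\[
\sum_{j=k}^{n-1}a_j\big(\widetilde\xi_j(C_j,U_j)-\widetilde\xi_j(C_k,U_j)\big).
\]
This sum of martingale differences has second moment at most $L\sup_{j\ge k}E(C_j-C_k)^2\to0$. Also $EZ'(x)^2\le L$, so on $\Omega_K$
\[
|Z(C_n)-Z(C_k)|\le\|Z'\|_{L_2(K)}|C_n-C_k|^{1/2}=o_P(1).
\]

Let $g$ be measurable with $|g|\le1$, and let $h(y)=\max(-R,\min(y,R))$. In the list
\[
E\,h(Y)g(C_n),\qquad E\,h(Z(C_n))g(C_n),\qquad E\,h(Z(C_k))g(C_k),\qquad E\,h(Y)g(C_k),
\]
consecutive entries differ by at most $2R\varepsilon+o(1)$, uniformly in $g$. For the middle pair this follows from \eqref{swap}, and for the other pairs from the two bounds just proved. Now $E\,Yg(C_k)=0$ and $E|Y-h(Y)|\le\mu_\infty/R$. Taking the supremum over $g$ yields
\[
\|E(Y|C_n)\|_1\le2\mu_\infty/R+6R\varepsilon+o(1).
\]
Choosing first $R$ large and then $\varepsilon$ small shows that the left-hand side tends to zero. The squares of the $E(Y|C_n)$ are u.i.\ by Lemma \ref{ui} and Jensen's inequality, so the convergence also holds in $L_2$. \qed

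\subsection{Proof of Theorem \ref{proc}}

Write $E^{**}$ and $Var^{**}$ for moments given $(\D,\mathcal F^*)$. The columns of $T_1^*$ in \eqref{tele} are conditionally centered and orthogonal, and column $j$ has conditional variance $\pi_{j+1}^{*2}A_j^*\sh_j^2$. By Lemma \ref{lin} and \eqref{unif}, this is $O_P(1)(j+1)\sh_j^2$ uniformly in $j$.

(i) By orthogonality, $T_1$ converges in $L_2$ to
\[
T_{1,\infty}=\sum_{i\ge0}\Big(C_{i,\infty}-C_{i,i}\prod_{j\ge i}f_j\Big).
\]
Since $\Law(T_1|\Q)=\Law(T_1|\mathcal Q_\infty)$, this law converges weakly in probability to $\mathcal G_1=\Law(T_{1,\infty}|\mathcal Q_\infty)$. The summands are independent given $\mathcal Q_\infty$, and the one with $i=0$ has a density by \eqref{cont}. So $\mathcal G_1$ is continuous.

The columns $j\ge k$ of $T_1$ and $T_1^*$ have conditional variance $O_P(\sum_{j\ge k}(j+1)\sigma_j^2)$, uniformly in $N$. They are therefore negligible as $k\to\infty$. For fixed $k$, the columns $j<k$ involve finitely many transitions from the same starting values. Their parameters satisfy $f_j^*\to f_j$, $\sh_j\to\sigma_j$ and $\pi_{j+1}^*-\pi_{j+1}\to0$ in probability. By Assumption \ref{A3}(i) and induction over $j$, the conditional law of $(C_{i,j}^*)_{i\le j\le k}$ converges weakly in probability to that of $(C_{i,j})_{i\le j\le k}$. This proves (i).

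(ii) Now $v_1\to\infty$. The row terms $X_i=C_{i,N}-C_{i,i}\pi_i$, $i<N$, are independent and centered given $\Q$. Put $y_i=\sum_{j=i}^{N-1}\sigma_j^2$. The $y_i$ are bounded, their sum is $v_1$, and the $X_i^2/y_i$ are u.i.\ by Lemma \ref{ui}. So the conditional Lindeberg sum for $T_1/\sqrt v$ has vanishing expectation. By \eqref{lln},
\[
Var(T_1|\Q)=\sum_j\pi_{j+1}^2A_j\sigma_j^2=\mu_\infty v_1+o_P(v).
\]
This proves the claim for $T_1$.

For $T_1^*$, order the cells by columns and use the martingale central limit theorem \citep[Corollary 3.1]{hh80}, given $(\D,\mathcal F^*)$ and along subsequences on which $v_1/v$ converges. It requires convergence of the sum of the predictable variances and Lindeberg's condition.

The sum of the predictable variances is $\Lambda=\sum_j\pi_{j+1}^{*2}\sh_j^2\sum_{i\le j}C_{i,j}^*$. By \eqref{corner} with $d_N=v$, we have $\sum_j(j+1)\sigma_j^2\epsilon(m)=o(v)$. Lemmas \ref{lin} and \ref{res} therefore give
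\[
E^{**}\Lambda=\sum_j\pi_{j+1}^{*2}A_j^*\sh_j^2=\mu_\infty v_1+o_P(v).
\]
Since $\sum_j\sh_j^2=O_P(1)$, we have $Var^{**}(C_{i,j}^*)\le O_P(1)C_{i,i}$ uniformly in $i\le j$. The rows are conditionally independent, so
\[
E^{**}|\Lambda-E^{**}\Lambda|\le O_P(1)\sum_j\sqrt{j+1}\,\sh_j^2=o_P(v).
\]

For Lindeberg's condition, fix $R>1$. The cells with $C_{i,j}^*\notin[1/R,R]$ contribute at most
\[
\frac{O_P(1)}{R}\sum_j\sh_j^2\sum_{i\le j}\big(1+E^{**}C_{i,j}^{*2}\big)=\frac{O_P(v)}R
\]
to the unnormalized Lindeberg sum, by \eqref{unif}. On the event that $f_j^*\in[1/R,R]$ and $\sh_j\le R$ for all $j$, the other cells contribute $o_P(v)$, by Assumption \ref{A3}(ii) and $v\to\infty$. For large $R$ and $N$, this event has probability close to one. Letting $R\to\infty$ completes the proof. \qed

\subsection{Proof of Theorems \ref{est} and \ref{val}: sufficiency}

If \eqref{short} fails, then $Nv_2\ge\sum_{j<N}(j+1)^2\sigma_j^2\to\infty$. Under \eqref{E}, Lemmas \ref{bclt} and \ref{cclt} with $d_N=v_2$ give the normal limits in Theorem \ref{est}.

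Now assume \eqref{V}. Since $v\ge\sigma_0^2$, both lemmas apply with $d_N=v$. By the Markov property, $T_1$ and $T_2$ are independent given $\Q$. In the bootstrap, $T_2^*$ is a function of $(\D,\mathcal F^*)$, and the approximations in Theorem \ref{proc} do not depend on $\mathcal F^*$. In both cases the conditional characteristic function of the root therefore factorizes up to $o_P(1)$.

If $\sum_j(j+1)\sigma_j^2=\infty$, the conditional laws of $T/\sqrt v$ and $T^*/\sqrt v$ thus both tend to $\mathcal N(0,\mu_\infty)$.

Otherwise, pass to a subsequence on which $v^{-1/2}\to c\in[0,\infty)$ and $v_2/v\to\beta$. Both conditional laws tend to that of $cX+X'$, where $X\sim\mathcal G_1$ and $X'\sim\mathcal N(0,\beta\mu_\infty)$ are independent. If $c=0$, then $\beta=1$. So the limit is always continuous, and it is $\mathcal N(0,\mu_\infty)$ if $v\to\infty$. Every subsequence has a further subsequence of this kind, and validity follows. \qed

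\subsection{Proof of Theorems \ref{est} and \ref{val}: necessity of \eqref{V} and \eqref{E}}

Suppose that $w_{N-1}\ge cv$ along a subsequence, for some $c>0$. Since $E(T_1|\D)=0$,
\[
\tau:=E(T_1+M)^2=\sum_j\pi_{j+1}^2\sigma_j^2\,E\big(A_j+A_j^2/S_j\big)=O(v).
\]
By Lemma \ref{lin}, on an event of probability tending to one,
\[
E^{**}(T_1^*+M^*)^2\le(1+o_P(1))\Big(\sum_j\pi_{j+1}^2A_j\sh_j^2+M^{*2}\Big).
\]
The expectation of the last bracket is $\tau$ without its term $j=N-1$. By the Cauchy--Schwarz inequality,
\[
E(A_{N-1}^2/S_{N-1})\ge(EA_{N-1})^2/ES_{N-1}\ge\mu_0N^2 .
\]
So this expectation is at most $\tau-\mu_0cv$.

Let $h(x)=\min(x^2,R)$. For every $R$, Lemma \ref{lin} and the bound above give
\[
Eh(T^*/\sqrt v)\le\tau/v-\mu_0c+o(1).
\]
For $R$ large enough, Lemmas \ref{lin} and \ref{ui} give
\[
Eh(T/\sqrt v)\ge\tau/v-\mu_0c/2-o(1).
\]
The function $h$ has total variation $2R$. The expected Kolmogorov distance between $\Law(T|\Q)$ and $\Law(T^*|\D)$ is therefore at least $\mu_0c/(4R)-o(1)$ along the subsequence, and the bootstrap is not valid.

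Deleting the process parts and replacing $v$ by $v_2$ shows in the same way that \eqref{E} is necessary in Theorem \ref{est}. \qed

\subsection{Proof of Theorem \ref{est}: necessity of the divergence condition}

Under their own assumptions, \citet[Theorem 4.10]{sj24} show that the estimation uncertainty is not captured. Here we only have \eqref{short}, under which $Nv_2$ need not be bounded, so we first select a subsequence.

Let $z_j=(j+1)^2\sigma_j^2$ be summable, and suppose that the bootstrap captures the estimation uncertainty. Then \eqref{E} holds by the previous subsection. Put $\beta_l=\sum_{2^{l-1}\le j<2^{l+1}}z_j$. The average of $N\sum_{j\ge N/2}w_j$ over $2^l<N\le2^{l+1}$ is $O(l\beta_l)$. Since $\sum_l\beta_l<\infty$, we have $\liminf_ll\beta_l=0$. Hence there is a subsequence on which $N\sum_{j\ge N/2}w_j\to0$. On it,
\begin{equation}\label{tail}
\limsup_NN\sum_{j\ge k}w_j\le2\sum_{j=k}^\infty z_j\qquad\text{for every }k .
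\end{equation}
We work along this subsequence and write $\pi_j^\infty=\prod_{l\ge j}f_l$.

By \eqref{tail}, $Nv_2$ has a positive finite limit, and $N\Xi$ converges in probability to $\sum_{j\ge0}(\pi_{j+1}^\infty A_j\sigma_j)^2/\mu_j\in(0,\infty)$. Lemma \ref{bclt} gives $P(T_2^*\le0|\D)\to1/2$ in probability. By our supposition, also $P(T_2\le0|\Q)\to1/2$ in probability.

The $\Q$-measurable variable
\[
W=N^{-1/2}\sum_{i\le N}(C_{i,i}-\mu_i)=N^{-1/2}\sum_{i\le N}(C_{i,\infty}-\mu_\infty)+o_P(1)
\]
has a non-degenerate centered normal limit. Consequently
\begin{equation}\label{quarter}
P(T_2\le0,\,W>0)\to1/4 .
\end{equation}

We now compute this limit in another way. By Lemma \ref{ui}(ii) and \eqref{tail}, the columns $j\ge k$ of $\sqrt NM$ are negligible in $L_2$ as $k\to\infty$. For $j<k$, the coefficient $A_j$ depends only on the first $k$ rows, and these rows can be dropped from all normalized sums. The multivariate central limit theorem yields
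\[
(\sqrt NT_2,\,W)\xrightarrow{d}\Big(-\sum_{j\ge0}\frac{\pi_{j+1}^\infty\sigma_jA_j}{\mu_j}G_j,\ G\Big).
\]
Here $(G,G_0,G_1,\dots)$ is centered Gaussian, independent of $\mathcal Q_\infty$, with the covariances of $(C_{0,\infty},\xi_{0,0},\xi_{0,1},\dots)$. In particular $Cov(G,G_j)=\pi_{j+1}^\infty\sigma_j\mu_j$.

Given $\mathcal Q_\infty$, the limit is thus a centered Gaussian pair with covariance $-\sum_{j\ge0}(\pi_{j+1}^\infty\sigma_j)^2A_j<0$. Such a pair lies in $(-\infty,0]\times(0,\infty)$ with probability greater than $1/4$. This contradicts \eqref{quarter}. \qed

\section{Proofs of Section \ref{sec:lower}}

Corollary \ref{imp} is immediate from Theorem \ref{lower}, which we prove in four parts. All constants and limits below are uniform in $\sigma\in\Theta$.

\subsection{Construction of the models}

We use uniformly distributed errors, except near a floor that decreases to $1$. There we use skewed errors that cannot cross the floor.

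Put $t_j=\sum_{l\ge j}s_l^2$ and $b_j=\kappa t_j^{1/4}$, so that $b_j$ decreases strictly to zero. Choose $\kappa$ so large that $3s_j^2/b_j^2+6s_j^2/b_j\le1$ for all $j$. This is possible since $s_j^2\le t_j\le t_0$. It follows that
\begin{equation}\label{step}
s_j\sqrt{3x}\le(x-1)/2\le x-1-b_j\qquad\text{for }x\ge1+2b_j .
\end{equation}
For $\lambda\ge1$, let
\[
q(\lambda,u)=\frac{\sqrt{2\lambda+1}}{\lambda}\big((\lambda+1)u^\lambda-1\big).
\]
The variable $q(\lambda,U_j)$ has a density, mean zero and variance one, and it is at least $-\sqrt{3/\lambda}$. For $\lambda=1$ it is uniform on $[-\sqrt3,\sqrt3]$.

Let $\lambda_j:\mathbb R\to[1,\infty)$ be smooth and equal to $1$ on $[1+3b_j,\infty)$. On $(-\infty,1+2b_j]$, let it be a constant so large that $s_j\sqrt{3(1+2b_j)/\lambda_j}\le b_j-b_{j+1}$. Take
\[
J=(1,\infty),\qquad\xi_j(x,u)=\sqrt x\,q(\lambda_j(x),u),\qquad C_0\text{ uniform on }[1+b_0,2+b_0].
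\]
By \eqref{step}, the choice of $\lambda_j$ and induction, $C_j\ge1+b_j$ for all $j$.

Given $C_k=x\ge1+b_k$, the martingale $C_j/\prod_{l=k}^{j-1}f_l$, $j\ge k$, lies below $C_j$ and has variance at most $xt_k$. By Kolmogorov's inequality,
\begin{equation}\label{floor}
P\Big(\inf_{j\ge k}C_j<1+b_k/2\Big)\le\sup_{x\ge1+b_k}\frac{4xt_k}{(x-1)^2}\le\const\sqrt{t_k}.
\end{equation}
Let $k'$ be the first index with $b_{k'}\le b_k/6$. Outside the event in \eqref{floor}, we have $\lambda_j(C_j)=1$ for all $j\ge k'$.

We can now check Assumption \ref{A2}. Part (i) holds since $C_j\ge1$. Part (ii) holds since
\[
E(r_{0,j}^2;|r_{0,j}|>\sqrt3)\le P(\lambda_j(C_j)\ne1)\to0 .
\]
For part (iii), \eqref{floor} gives $C_\infty>1$ almost surely. On a compact $K\subset J$, we have $\lambda_j=1$ for all large $j$. For each of the finitely many other $j$, the derivative $\partial_x\xi_j$ is bounded on $K\times(0,1)$.

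In the rest of the proof, $\sigma,\sigma'\in\Theta$ differ only in that $\sigma_{N-1}=s_{N-1}$ and $\sigma'_{N-1}=s_{N-1}/2$. We realize both models with the same $C_{i,0}$ and $U_{i,j}$. For large $N$, put
\[
\eta_N^0=\min_{k:\,k'<N-1}\big(\sqrt{t_k}+s_{N-1}/s_{k'}\big).
\]
Then $\eta_N^0\to0$. If $s_j^2\asymp j^{-\alpha}$, then $t_k\asymp k^{1-\alpha}$ and $k'=O(k)$, and the choice $k=\lfloor\sqrt N\rfloor$ gives $\eta_N^0=O(N^{-(\alpha-1)/4})$. By \eqref{floor}, the event $\Omega_0=\{\lambda_{N-1}(C_{N,N-1})=1\}$ has probability $1-O(\eta_N^0)$.

\subsection{The two diagonals are close in distribution}

We claim that
\begin{equation}\label{tv}
d_{TV}\big(\Law_\sigma(\Q),\Law_{\sigma'}(\Q)\big)=O(\eta_N^0).
\end{equation}
The entries of $\Q$ are independent, and only the law of $C_{N,N}$ changes. So it suffices to compare the laws of $C_N$ for a single row.

Fix $k$ with $k'<N-1$. Let $\psi$ be a continuously differentiable function on $\mathbb R$ with bounded derivative and $\psi(x)=\sqrt x$ for $x\ge1$. Let $\Phi$ be the composition of the maps
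\[
x\mapsto f_jx+\sigma_j\psi(x)q(1,U_j),\qquad j=k'+1,\dots,N-1,
\]
and put $X=f_{k'}C_{k'}+\sigma_{k'}\sqrt{C_{k'}}\,q(1,U_{k'})$. By \eqref{floor}, $C_N=\Phi(X)$ with probability $1-O(\sqrt{t_k})$.

Given $C_{k'}$, the variable $X$ is uniform on an interval $[x_0,x_1]$ of length at least $s_{k'}$. The map $\Phi$ is independent of $(C_{k'},X)$. By the chain rule, $\Phi'(x)/\pi_{k'+1}$ has mean one and variance at most $\prod_{j\ge k}(1+\const\,s_j^2)-1=O(t_k)$, uniformly in $x$. Hence, uniformly over continuous $g$ with $|g|\le1$,
\begin{align*}
E_\sigma g(C_N)&=E\bigg(\frac1{x_1-x_0}\int_{x_0}^{x_1}g(\Phi(x))\frac{\Phi'(x)}{\pi_{k'+1}}\,dx\bigg)+O(\sqrt{t_k})\\
&=E\bigg(\frac1{\pi_{k'+1}(x_1-x_0)}\int_{\Phi(x_0)}^{\Phi(x_1)}g(y)\,dy\bigg)+O(\sqrt{t_k}).
\end{align*}
The same formula holds for $\sigma'$, with only the last map in $\Phi$ changed. Since $\psi$ has linear growth, the images of $x_0$ and $x_1$ before this last map are bounded in $L_2$. So the limits of integration change by $O(s_{N-1})$ in mean. The two expectations thus differ by $O(\sqrt{t_k}+s_{N-1}/s_{k'})$, which proves \eqref{tv}.

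\subsection{The two roots differ in distribution}

By \eqref{tele}, $\widetilde T=T^\circ+\sigma_{N-1}Z$. Here $T^\circ$ collects the columns $j\le N-2$ and is $\B_{N-1}$-measurable, and
\[
Z=\sum_{i<N}\xi_{i,N-1}-\widehat A_{N-1}\frac{\xi_{N,N-1}}{C_{N,N-1}}.
\]
The sum over $i<N$ is omitted for the target $T_2$. The pair $(T^\circ,Z)$ is the same under $\sigma$ and $\sigma'$, and $E(Z|\B_{N-1})=0$.

In these models $S_j\ge N-j$. Thus $E(\fh_j^2|\B_j)\le f_j^2+s_j^2$, and Minkowski's inequality gives $\|\widehat A_j\|_2=O(j+1)$. By orthogonality, $E(T^\circ)^2=O(d_N)$. Telescoping as in \eqref{tele} also gives
\[
E(\widehat A_{N-1}-A_{N-1})^2=O(v_2)=o(N^2).
\]
Together with \eqref{lln}, this shows that $\widehat A_{N-1}/N\to\mu_\infty$ in $L_2$. Since $P(\Omega_0)\to1$ and the sum over $i<N$ has $L_2$-norm $O(\sqrt N)$, we obtain
\[
\|Z/N-Z_0\|_2\to0,\qquad Z_0=-\mu_\infty\frac{q(1,U_{N,N-1})}{\sqrt{C_{N,N-1}}}.
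\]
We have $Z_0^2\le3\mu_\infty^2$, and $EZ_0^2\ge\mu_\infty\ge1$ by Jensen's inequality.

Let $h(x)=-R^2e^{-x^2/(2R^2)}$. Then $|h''|\le1$ and $h''(x)\ge1-2x^2/R^2$. For $\theta\in[0,1]$, put
\[
X_\theta=T^\circ/\sqrt{d_N}+\theta\sqrt{\rho_N}\,Z/N,\qquad\varphi(\theta)=Eh(X_\theta).
\]
The $X_\theta$ are bounded in $L_2$, and $\varphi'(0)=0$. Moreover, uniformly in $\theta$,
\[
\varphi''(\theta)=\rho_N\big(E(h''(X_\theta)Z_0^2)+o(1)\big)\ge\rho_N\big(1-6\mu_\infty^2R^{-2}EX_\theta^2-o(1)\big).
\]
Fix $R$ so large that this is at least $\rho_N/2$ for all large $N$. Then $\varphi'(\theta)\ge\theta\rho_N/2$, and therefore
\begin{equation}\label{gap}
E_\sigma h\big(\widetilde T/\sqrt{d_N}\big)-E_{\sigma'}h\big(\widetilde T/\sqrt{d_N}\big)=\varphi(1)-\varphi(1/2)\ge\tfrac3{16}\rho_N .
\end{equation}

\subsection{Proof of Theorem \ref{lower}}

Fix versions $G(\Q)$ and $G'(\Q)$ of $\Law_\sigma(\widetilde T|\Q)$ and $\Law_{\sigma'}(\widetilde T|\Q)$. Let $g(\Q)$ and $g'(\Q)$ be the integrals of $h(\cdot/\sqrt{d_N})$ with respect to them. By \eqref{tv}, $E_{\sigma'}g=E_\sigma g+O(\eta_N^0)$. The function $h$ has total variation $2R^2$, so $|g-g'|\le2R^2d_K(G,G')$. With \eqref{gap} we obtain
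\[
E_{\sigma'}d_K(G,G')\ge\frac{3\rho_N}{32R^2}-O(\eta_N^0).
\]

The only observed transition affected by the change is that from $C_{N,N-1}$ to $C_{N,N}$. On $\Omega_0$ it is uniform on an interval under $\sigma$, and uniform on the middle half of that interval under $\sigma'$. Restricted to $\Omega_0$, the law of $\D$ under $\sigma'$ is therefore at most twice its law under $\sigma$. By the triangle inequality,
\[
E_{\sigma'}d_K(G,G')\le\mathcal R_N(\sigma')+2\mathcal R_N(\sigma)+O(\eta_N^0).
\]
Combining the last two displays gives, for all large $N$,
\[
\max\{\mathcal R_N(\sigma),\mathcal R_N(\sigma')\}\ge c\rho_N-\eta_N,\qquad c=\frac1{32R^2},\qquad\eta_N=\const\,\eta_N^0 .
\]

It remains to find one $\sigma$ that works for infinitely many $N$. Give $\Theta$ the fair coin-tossing measure. The set
\[
\Theta_N=\{\sigma\in\Theta:\mathcal R_N(\sigma)\ge c\rho_N-\eta_N\}
\]
depends on finitely many coordinates. For large $N$, it contains at least one member of every pair that differs exactly in coordinate $N-1$, so it has measure at least $1/2$. Hence the set of $\sigma$ that belong to $\Theta_N$ for infinitely many $N\in\mathcal I$ also has measure at least $1/2$. In particular, it is not empty. \qed

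\end{document}
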